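# Heavy Tails Can Help Sign Gradient Methods: Nearly Tight Oracle Complexity for Smooth Convex Costs at Fixed Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to minimize an $L$-smooth convex function on $\mathbb R^d$, with a minimizer within distance $R$, when each query returns only the signs of a noisy gradient. The noise entries are i.i.d., with a known symmetric density of scale $\sigma$ and power-law tails of index $\alpha>0$. No finite mean is required. Let $S=LR/\sigma$. For every fixed, sufficiently small relative accuracy, we show that the complexity over all randomized algorithms is
$$1+\min\big\{\sqrt d,\ S^{\alpha/(2\alpha+1)}\big\}+d/S^2,$$
up to factors polylogarithmic in $d$. Gaussian noise gives the exponent $1/2$. Hence the complexity is not monotone in the noise level, and at intermediate levels heavier tails make the problem polynomially easier. For example, up to logarithmic factors, exact signs need $d^{1/2}$ queries, while at $S=\sqrt d$ Gaussian noise needs $d^{1/4}$ and Cauchy noise needs $d^{1/6}$. For exact signs and arbitrary accuracy $\varepsilon$, our method uses $\widetilde O(\sqrt d\,LR^2/\varepsilon)$ queries, whereas the standard worst-case bounds for sign descent are linear in $d$. The optimal dependence on $\varepsilon$ is left open.

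## 1 Introduction

A common way to protect stochastic gradient descent (SGD) from heavy-tail noise is to pass each noisy gradient through a bounded nonlinearity, such as the sign or clipping. Jakovetić et al. [1] analyzed such methods in a unified way under symmetric noise, and they identified a tradeoff: the nonlinearity suppresses noise, but it also discards information about the gradient. They measured this tradeoff by the asymptotic variance of one particular recursion near the solution. For the sign, that variance depends on the noise only through its density at zero. This leaves a more basic question. How much does the nonlinearity cost the *best possible* algorithm, and how does that cost depend on the noise?

We answer this question for the sign nonlinearity on smooth convex costs, at fixed relative accuracy and up to logarithmic factors. The noise has i.i.d. entries with a known symmetric power-law or Gaussian density. There are three regimes.

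First, when the noise is negligible, the price of seeing only signs is $\sqrt d$. Second, when the noise is large, the complexity is the usual statistical term $d/S^2$, where $S$ is the ratio of the gradient scale to the noise scale. Third, between these two lies a regime with complexity $S^{\alpha/(2\alpha+1)}$, where $\alpha$ is the tail index. In that regime the complexity *decreases* when the noise grows, and also when its tails become heavier.

The exponent has a simple explanation. One large partial derivative can hide among $n$ others that have the same sign and are $n$ times smaller. It takes about $\sqrt n$ queries to separate them by moving the query point. Alternatively, one can wait for the noise to flip the signs of the small ones, which takes about $(S/n)^\alpha$ queries. The worst $n$ makes the two costs equal.

Technically, the upper bound rests on a move in which each coordinate travels in a fixed direction until its observed sign changes, and the remaining coordinates then speed up. The difficulty is that a large partial derivative might change sign before it has produced any descent. We rule this out with a maximal inequality, which bounds the coordinate-wise oscillation of the gradient by the descent achieved. Its proof combines co-coercivity with dyadic chaining of Rademacher–Menshov type. The lower bound hides one coordinate behind a smoothed mean of the $k$ largest entries of a randomly shifted vector.

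There are several related lines of work. The framework of [1] has been extended to high-probability guarantees and nonconvex costs [2, 3], and median-based methods for symmetric noise are analyzed in [4]. These works show that symmetric heavy tails need not hurt. Analyses of sign descent [5, 6, 7, 8] are governed by smoothness in the maximum norm, or by a sum of coordinate smoothness constants, and both can be as large as $dL$. Ramdas and Singh [9] optimize from noisy signs of single partial derivatives. Anikin et al. [10] study the full sign-vector oracle, with a lower bound that is logarithmic in the accuracy. Lower bounds for general communication constraints and for single-bit queries appear in [11, 12]. Adding noise before the sign is a known way to remove the bias of majority voting [13, 14]. To our knowledge, the $\sqrt d$ complexity and the dependence on the tail index are both new.

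We also use some familiar ideas. Adapting coordinate steps to sign changes goes back to Rprop [15]. Shrinking the iterate between sign steps is a form of weight decay; see, e.g., [16]. Smoothed maxima are standard in lower bounds [17, 18], and the variational formula for a mean of largest entries is from [19].

**Paper organization.** Section 2 gives the model. Sections 3 and 4 state the results, and Sections 5 and 6 prove them. Section 7 concludes. The Appendix lists the standard facts that we use.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbf e_j$ is the $j$-th unit vector, and $\mathbf 1$ is the all-ones vector. For an index set $H$, $\mathbf g_H$ is the restriction of $\mathbf g$ to $H$. We write $u_+=\max\{u,0\}$. The sign acts component-wise, with $\mathrm{sign}(0)=0$. Unless stated otherwise, $c,C,C_1,C_2$ are positive constants that depend only on the standardized noise density. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors.

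## 2 Problem model and the sign gradient oracle

We consider the unconstrained minimization of $f:\mathbb R^d\to\mathbb R$.

**Assumption 1 (Cost).** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $\mathbf x^\star$ with $\|\mathbf x^\star\|\le R$. We write $f^\star=f(\mathbf x^\star)$.

A query at $\mathbf x^t$ returns
$$\mathrm{sign}\big(\nabla f(\mathbf x^t)+\boldsymbol\nu^t\big).\tag{2.1}$$
This is the information used by the sign version of nonlinear SGD in [1]. We allow any randomized algorithm to process it, with no limit on memory or computation. The algorithm knows $d,L,R$ and the law of the noise.

**Assumption 2 (Gradient noise).** We have $\nu_i^t=\sigma\zeta_i^t$ with $\sigma\ge0$, where the $\zeta_i^t$ are i.i.d. across $i$ and $t$ and have a symmetric density $p$. One of the following holds.

1. For some $\alpha\in(0,\infty)$, the function $p(u)(1+|u|)^{1+\alpha}$ is bounded above and below by positive constants. We set $\beta=\alpha/(2\alpha+1)$.
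2. The density $p$ is standard Gaussian. We set $\beta=1/2$.

Condition 1 covers the Cauchy, Student and non-Gaussian symmetric stable laws, as well as the family of densities used in the examples of [1]. Put
$$q(u)=\mathbb P(\nu_i^t>u),\qquad S=\frac{LR}{\sigma}\in(0,\infty],\qquad K=\frac{LR^2}{\varepsilon}.$$
Thus $1/K$ is the relative accuracy. The *oracle complexity* $T^\star$ is the least $T$ for which some algorithm makes at most $T$ queries and, for every $f$ satisfying Assumption 1, returns $\widehat{\mathbf x}$ with
$$\mathbb P\big(f(\widehat{\mathbf x})-f^\star\le\varepsilon\big)\ge 2/3.\tag{2.2}$$

## 3 Main results: Complexity and upper bound

**Theorem 3.1 (Oracle complexity).** *Let Assumptions 1 and 2 hold, and fix $K\ge10^5$. Define*
$$\Lambda=1+\min\{\sqrt d,\ S^\beta\}+\frac d{S^2}.$$
*There is a constant $C$, depending only on $K$ and $p$, such that for all $d\ge1$ and $\sigma\ge0$,*
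$$\frac{\Lambda}{C\ln(3d)}\ \le\ T^\star\ \le\ C\,\Lambda\,\ln^C(3d).$$

The three regimes are as follows.

| Noise level | Range of $S$ | $T^\star$ at fixed $K$ |
|---|---|---|
| negligible | $S\ge d^{1/(2\beta)}$ | $\widetilde\Theta(\sqrt d)$ |
| intermediate | $d^{1/(2+\beta)}\le S\le d^{1/(2\beta)}$ | $\widetilde\Theta(S^\beta)$ |
| large | $S\le d^{1/(2+\beta)}$ | $\widetilde\Theta(d/S^2)$ |

With full gradients, noise can never help, because the algorithm could add it itself. In (2.1) the noise enters before the sign, so it cannot be simulated afterwards.

**Example 3.1.** Take $S=\sqrt d$, so that the noise scale equals the entry size of an evenly spread gradient of norm $LR$. At fixed $K$, the complexity is $\widetilde\Theta(d^{1/4})$ for Gaussian noise, $\widetilde\Theta(d^{1/5})$ for $\alpha=2$, and $\widetilde\Theta(d^{1/6})$ for Cauchy noise. Removing the noise raises it to $\widetilde\Theta(d^{1/2})$.

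**Example 3.2.** Suppose that the noise is injected and that we may choose its scale. The best choice is $S\approx d^{1/(2+\beta)}$. At fixed $K$, it gives $\widetilde\Theta(d^{1/5})$ for Gaussian noise and $\widetilde\Theta(d^{\alpha/(5\alpha+2)})$ for tail index $\alpha$. The latter exponent tends to zero with $\alpha$, although the hidden factors grow.

The upper bound holds at every accuracy.

**Theorem 3.2 (Upper bound).** *Under Assumptions 1 and 2, for every $K\ge1$,*
$$T^\star\le C\ln^C(3dK)\left[K\big(1+\min\{\sqrt d,S^\beta\}\big)+K^3\frac d{S^2}\right].$$
*In particular, $T^\star=\widetilde O(\sqrt d\,LR^2/\varepsilon)$ when $\sigma=0$.*

Restarting gives a result for the strongly convex costs considered in [1].

**Corollary 3.3 (Strongly convex costs).** *Suppose in addition that $f$ is $\mu$-strongly convex with known $\mu$. Let $\kappa=L/\mu$ and $0<r<R$. A point within distance $r$ of $\mathbf x^\star$ can be found, with probability at least $2/3$, using*
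$$\widetilde O\left(\kappa\Big(1+\min\{\sqrt d,S^\beta\}+\frac{d\sigma^2}{\mu^2r^2}\Big)\right)$$
*queries. The hidden factors are polylogarithmic in $d$, $\kappa$ and $R/r$.*

**The method.** Dividing $f$, $\sigma$ and $\varepsilon$ by $L$, we may assume $L=1$. By Assumption 2, there is $A\ge1$, depending only on $p$, such that for $\sigma>0$ and $u\ge0$,
$$A^{-1}\min\{1,u/\sigma\}\le1-2q(u)\le Au/\sigma,\tag{3.1}$$
and, under condition 1,
$$A^{-1}(1+u/\sigma)^{-\alpha}\le q(u)\le A(1+u/\sigma)^{-\alpha}.\tag{3.2}$$

The method has two parameters, an integer $\ell$ and a length $\eta\in(0,R]$, which are chosen in Section 5.3. Let $\tau$ be the least power of two such that
$$\tau\ge2\sqrt d\qquad\text{or}\qquad q(16R/\tau^2)\ge2/\tau.\tag{3.3}$$
Put $d_k=d/4^k$, and let $J\ge0$ be the least integer with $d_J\le\tau^2/4$. Set $B=2\ell^2\tau$ and $\lambda=\eta/(72R)$.

The method starts at the origin and works in rounds. A round first replaces the current point $\mathbf x$ by $\mathbf y=\mathbf x/(1+\lambda)$. It then applies one of the following three moves, chosen uniformly at random, to obtain the next point $\mathbf y^+$.

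1. **Average.** Query $\mathbf y$ a total of $M=1+\lceil d\sigma^2/\eta^2\rceil$ times. Subtract from $\mathbf y$ the mean answer multiplied by $\sigma/A$.

2. **Streak.** Query $\mathbf y$ a total of $B$ times. Let $s_i$ be the first answer in coordinate $i$, and let $N_i\le B$ be the length of the initial streak of answers equal to $s_i$. Set
$$y_i^+=y_i-s_ih(N_i),\qquad h(N)=\sigma\Big(\big(N/(A\ell)\big)^{1/\alpha}-1\Big)_+.$$
For Gaussian noise, or if $\sigma=0$, this move does nothing.

3. **Run.** Put $\mathbf z^0=\mathbf y$ and query it $\ell$ times. Let $\mathcal A_0$ be the set of coordinates $i$ whose answers all equal one value $s_i\in\{-1,1\}$. Proceed through stages $k=0,\dots,J$. Stage $k$ consists of the steps $t=k\tau,\dots,(k+1)\tau-1$ and has speed $v_t=\eta/\sqrt{d_k}$. In step $t$, set
$$\mathbf z^{t+1}=\mathbf z^t-v_t\sum_{i\in\mathcal A_t}s_i\mathbf e_i .$$
Query $\mathbf z^{t+1}$ a total of $\ell$ times, and let $\mathcal A_{t+1}$ consist of those $i\in\mathcal A_t$ whose answers all equal $s_i$. If more than $d_{k+1}$ coordinates remain after a stage $k<J$, stop early. Let $\mathbf y^+$ be the last point reached.

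The three moves handle small, medium and large partial derivatives, respectively.

## 4 Main results: Lower bounds

The first lower bound applies to every saturating component-wise nonlinearity. This includes the sign, component-wise clipping and the quantizers of [1]. It does not require symmetric noise.

**Theorem 4.1 (Lower bound: Saturating nonlinearities).** *Replace the sign in (2.1) by any measurable component-wise map $\Psi$ that is constant on $(-\infty,-m)$, for some $m\ge0$. Let the noise entries be i.i.d. with an arbitrary law. Let $n$ be an integer with $10^5\le K\le n\le d$, and put*
$$\pi_n=\mathbb P\Big(\nu_i^t\ge\frac{\varepsilon}{Rn}-m\Big).$$
*Any algorithm that achieves (2.2) with $T$ queries, for all $f$ satisfying Assumption 1, obeys*
$$T+1\ge c\,\min\{\sqrt{nK},\ 1/\pi_n\},$$
*where $c>0$ is an absolute constant.*

For exact signs and $10^5\le K\le d$, Theorems 3.2 and 4.1 give
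$$c\sqrt{dK}\le T^\star\le\widetilde O(K\sqrt d).\tag{4.1}$$
By contrast, noiseless normalized gradient descent needs $O(K)$ steps in every dimension [20, Section 3.2]. So a component-wise nonlinearity can be polynomially worse than a joint one, however its output is processed.

The second lower bound is the standard statistical one.

**Theorem 4.2 (Lower bound: Large noise).** *For the oracle (2.1), under Assumptions 1 and 2 and with $K\ge10^5$, we have $T^\star\ge\max\{1,\ c\,d/S^2\}$.*

## 5 Intermediate results and proofs: Upper bound

Throughout this section $L=1$. We assume that
$$\ell\ge\log_2(4d),\qquad p_0:=3dB\,2^{-\ell}\le1/4.\tag{5.1}$$
By (3.3), $2\le\tau\le4\sqrt d$. Hence $\log_2\tau\le\ell$ and $J+1\le\ell$, and a run makes at most $B$ queries. We also have
$$\tau\le C\big(1+\min\{\sqrt d,S^\beta\}\big).\tag{5.2}$$
Indeed, (3.2) gives $q(16R/\tau^2)\ge c\min\{1,(\tau^2/S)^\alpha\}$, which is at least $2/\tau$ once $\tau\ge C(1+S^\beta)$. For Gaussian noise it suffices that $\tau\ge16$ and $\tau^2\ge16S$, because $q(\sigma)>1/8$.

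### 5.1 Analysis of a run

Let $t_1$ be the number of steps in the run. Write
$$\mathbf g^t=\nabla f(\mathbf z^t),\qquad b_i^t=s_ig_i^t,\qquad\gamma=16R/\tau^2.$$
We call a run *regular* if it has the following two properties.

- **(R1)** For all $t\le t_1$ and $i\in\mathcal A_t$, we have $b_i^t>0$.
- **(R2)** If $J>0$, every coordinate that remains after a stage has $b_i^t\ge\gamma$ for at least half of the steps $t$ of that stage.

**Lemma 5.1.** *A run is regular with probability at least $1-p_0$.*

*Proof.* By symmetry of the noise, a coordinate with $b_i^t\le0$ passes a test of $\ell$ queries with conditional probability at most $2^{-\ell}$. Allowing for both values of $s_i$ at $t=0$, (R1) fails with probability at most $2dB2^{-\ell}$.

If $J>0$, then $\tau<2\sqrt d$, so $q(\gamma)\ge2/\tau$. A coordinate with $b_i^t<\gamma$ passes the test at a time $t\ge1$ with conditional probability at most $(1-q(\gamma))^\ell$. To violate (R2) in a given stage, it must pass at least $\tau/2$ such tests. This has probability at most $e^{-\ell}$. A union bound over the $d$ coordinates and at most $\ell$ stages completes the proof. $\square$

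Define
$$\rho_t=v_t\sum_{i\in\mathcal A_t}b_i^t,\qquad e_t=\frac{v_t^2}2\,|\mathcal A_t\setminus\mathcal A_{t+1}|,\qquad P=\sum_{t<t_1}\rho_t.$$
In a regular run, $\rho_t\ge0$. Stage $k$ starts with at most $d_k$ coordinates. Therefore every step has length at most $\eta$, and the $e_t$ sum to at most $\eta^2/2$ within each stage.

**Lemma 5.2 (Descent).** *In a regular run, $f(\mathbf z^{t+1})\le f(\mathbf z^t)+e_t$ for every step $t$, and*
$$f(\mathbf y)-f(\mathbf y^+)\ge P/3-\ell\eta^2.$$

*Proof.* Let $\boldsymbol\Delta=\mathbf g^{t+1}-\mathbf g^t$. By (A.2),
$$f(\mathbf z^t)-f(\mathbf z^{t+1})\ge v_t\sum_{i\in\mathcal A_t}b_i^{t+1}+\tfrac12\|\boldsymbol\Delta\|^2.$$
For $i\in\mathcal A_t\setminus\mathcal A_{t+1}$, (R1) gives $b_i^{t+1}\ge-|\Delta_i|$, so $v_tb_i^{t+1}+\Delta_i^2/2\ge-v_t^2/2$. Hence
$$f(\mathbf z^t)-f(\mathbf z^{t+1})\ge v_t\sum_{i\in\mathcal A_{t+1}}b_i^{t+1}-e_t.$$
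The first term on the right is nonnegative, which proves the first claim. If $t+1<t_1$, that term is at least $\rho_{t+1}/2$, because $v_{t+1}\le2v_t$. Summing over $t$,
$$f(\mathbf y)-f(\mathbf y^+)\ge\tfrac12(P-\rho_0)-\ell\eta^2/2.$$
Using (A.1) for step $0$ and the first claim for the other steps, we also have
$$f(\mathbf y)-f(\mathbf y^+)\ge\rho_0-\eta^2/2-\ell\eta^2/2.$$
Combine these two bounds with weights $2/3$ and $1/3$. $\square$

The next lemma is the key step. Note that each coordinate may attain its maximum at a different time.

**Lemma 5.3 (Maximal inequality).** *In a regular run, let $\omega_i=\max_{t<t_1}|g_i^t-g_i^0|$. Then*
$$\|\boldsymbol\omega\|\le6\ell^2\big(\sqrt P+\eta\big).$$

*Proof.* Let $t<t'$ be steps of the same stage. The vector $\mathbf z^t-\mathbf z^{t'}$ is supported on $\mathcal A_t$, and $0\le s_i(z_i^t-z_i^{t'})\le(t'-t)v_t$ there. By (A.2), (R1) and Lemma 5.2,
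$$\tfrac12\|\mathbf g^{t'}-\mathbf g^t\|^2\le f(\mathbf z^{t'})-f(\mathbf z^t)+\langle\mathbf g^t,\mathbf z^t-\mathbf z^{t'}\rangle\le\sum_{u=t}^{t'-1}e_u+(t'-t)\rho_t.\tag{5.3}$$

Split the $\tau$ steps of stage $k$ into a binary tree of dyadic intervals. The tree has depth $\log_2\tau\le\ell$. For an interval $I$, put $w(I)=\sum_{u\in I}(\rho_u+e_u)$, and let $a(I)\in I$ be a step that minimizes $\rho_u$ over $I$. Let $w_k$ be the value of $w$ at the root.

Let $I'$ be a child of $I$. Both $\rho_{a(I)}$ and $\rho_{a(I')}$ are at most $\frac2{|I|}\sum_{u\in I}\rho_u$, and the two steps are less than $|I|$ apart. So (5.3) gives
$$\|\mathbf g^{a(I')}-\mathbf g^{a(I)}\|^2\le4w(I).$$
Summed over all edges of the tree, these squared norms total at most $8\ell w_k$.

Each step $t$ is a leaf, and $\mathbf g^t-\mathbf g^{a(\mathrm{root})}$ is a sum of at most $\ell$ edge increments. By the Cauchy–Schwarz inequality, for every coordinate $i$,
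$$\max_t\big(g_i^t-g_i^{a(\mathrm{root})}\big)^2\le\ell\sum_{\text{edges }(I,I')}\big(g_i^{a(I')}-g_i^{a(I)}\big)^2.$$
Let $o_i^k$ be the maximum minus the minimum of $g_i^t$ over the steps of stage $k$. Summing over $i$ gives $\|\mathbf o^k\|^2\le32\ell^2w_k$.

Between the last step of one stage and the first step of the next, the gradient changes by at most $\eta$ in norm. There are at most $\ell$ stages, and $\sum_kw_k\le P+\ell\eta^2/2$. Therefore
$$\|\boldsymbol\omega\|\le\sum_k\|\mathbf o^k\|+\ell\eta\le6\ell\sqrt{\ell\,(P+\ell\eta^2/2)}+\ell\eta\le6\ell^2(\sqrt P+\eta).\qquad\square$$

Put $\Gamma=\sigma(16AB)^{1/\alpha}$ for power-law noise and $\Gamma=\sigma\sqrt{2\ln(16B)}$ for Gaussian noise. In both cases $\mathbb P(|\nu_i^t|>\Gamma)\le1/(8B)$. Write $\mathbf g=\nabla f(\mathbf y)$, and call coordinate $i$ *large* if $|g_i|>2\Gamma$.

**Lemma 5.4 (Large coordinates).** *Let $\mathcal E$ be the event that the run is regular. Then*
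$$\mathbb E\big[(f(\mathbf y)-f(\mathbf y^+))\,1_{\mathcal E}\big]\ge\frac\eta{24}\min\{\|\mathbf g_{\rm large}\|,R\}-9\ell^4\eta^2.$$

*Proof.* Draw the noise for $B$ queries in advance. Let $H$ be the set of large coordinates whose $B$ noise values all have modulus at most $\Gamma$. We first show that on $\mathcal E$,
$$P\ge\frac\eta2\min\{\|\mathbf g_H\|,R\}-24\ell^4\eta^2.\tag{5.4}$$

Suppose the run stops early, after stage $k<J$. More than $d_k/4$ coordinates remain, and $\sqrt{d_k}>\tau/2$ by the definition of $J$. By (R1) and (R2),
$$P\ge\frac\eta{\sqrt{d_k}}\cdot\frac{d_k}4\cdot\frac{\gamma\tau}2\ge\frac{\eta\gamma\tau^2}{16}=\eta R.$$

Otherwise the run completes stage $J$. Let $H'=\{i\in H:\omega_i\le|g_i|/2\}$, so that $\|\mathbf g_{H'}\|\ge\|\mathbf g_H\|-2\|\boldsymbol\omega\|$. For $i\in H'$ and $t<t_1$, the derivative $g_i^t$ keeps its sign and has modulus at least $|g_i|/2>\Gamma$. All answers in this coordinate are therefore correct, and $i\in\mathcal A_t$. The speed in stage $J$ is at least $2\eta/\tau$, so that stage alone gives
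$$P\ge\eta\sum_{i\in H'}|g_i|\ge\eta\|\mathbf g_{H'}\|\ge\eta\|\mathbf g_H\|-12\ell^2\eta(\sqrt P+\eta).$$
The last step uses Lemma 5.3. Since $12\ell^2\eta\sqrt P\le P+36\ell^4\eta^2$, (5.4) follows.

By Lemma 5.2 and (5.4), on $\mathcal E$ we have
$$f(\mathbf y)-f(\mathbf y^+)\ge\frac\eta6\min\{\|\mathbf g_H\|,R\}-9\ell^4\eta^2.$$
A large coordinate lies outside $H$ with probability at most $1/8$. Markov's inequality, applied to $\|\mathbf g_{\rm large}\|^2-\|\mathbf g_H\|^2$, shows that $\|\mathbf g_H\|\ge\|\mathbf g_{\rm large}\|/2$ with probability at least $5/6$. By Lemma 5.1, this event and $\mathcal E$ hold together with probability at least $1/2$. The claim follows. $\square$

### 5.2 Analysis of a random move

Put $\theta=1/\alpha$ for power-law noise and $\theta=1/2$ for Gaussian noise.

**Lemma 5.5.** *There is $C_2\ge1$ such that the following holds whenever (5.1) does. For the randomly chosen move from any point $\mathbf y$, there is an event $\mathcal E$ of probability at least $1-p_0$ with*
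$$\mathbb E\big[(f(\mathbf y)-f(\mathbf y^+))\,1_{\mathcal E}\big]\ge\frac\eta{72}\min\{\|\nabla f(\mathbf y)\|,R\}-C_2\ell^{4+\theta}\eta^2.$$

*Proof.* If $\sigma=0$, every nonzero coordinate of $\mathbf g$ is large and the first two moves do nothing, so Lemma 5.4 suffices. Let $\sigma>0$. For a large constant $C_1$, call $i$ *small* if $|g_i|\le C_1\sigma\ell^\theta$, and *medium* if it is neither small nor large. For Gaussian noise $\Gamma\le C\sigma\sqrt\ell$, so there are no medium coordinates.

*Average.* Here $\mathcal E$ is the sure event. The subtracted vector has mean $\mathbf u$, where
$$u_i=(\sigma/A)\,\mathrm{sign}(g_i)\big(1-2q(|g_i|)\big),$$
and its total variance is at most $d\sigma^2/M\le\eta^2$. By (3.1), $A^{-2}\min\{\sigma,|g_i|\}\le|u_i|\le|g_i|$. By (A.1), the expected decrease is at least
$$\tfrac12\sum_iu_ig_i-\eta^2/2\ \ge\ c\,\ell^{-\theta}\|\mathbf g_{\rm small}\|^2-\eta^2/2.$$

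*Streak.* Consider power-law noise. Let $\mathcal E$ be the event that $h(N_i)\le s_ig_i$ for every $i$ with $h(N_i)>0$. If $h(N)>0$, then (3.2) gives $q(h(N))\ge\ell/N$. Fix such an $N$, and a sign $s$ with $sg_i<h(N)$. The first $N$ answers in coordinate $i$ all equal $s$ with probability at most $(1-\ell/N)^N\le e^{-\ell}$. Thus $\mathcal E$ fails with probability at most $2dBe^{-\ell}\le p_0$. On $\mathcal E$, (A.1) shows that the decrease is at least $\frac12\sum_ih(N_i)|g_i|$.

For a medium coordinate, put
$$N_i^\circ=\big\lfloor(|g_i|/\sigma)^\alpha/(2^{\alpha+4}A)\big\rfloor.$$
Then $N_i^\circ\le B$ because $|g_i|\le2\Gamma$, and $N_i^\circ q(|g_i|)\le1/4$ by (3.2). For $C_1$ large enough, we also have $h(N_i^\circ)\ge c\,\ell^{-\theta}|g_i|$. The events $N_i\ge N_i^\circ$ and $\mathcal E$ hold together with probability at least $1/2$. So the expected decrease on $\mathcal E$ is at least $c\,\ell^{-\theta}\|\mathbf g_{\rm medium}\|^2$.

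Apply the inequality $c\,\ell^{-\theta}a^2\ge\eta a-\ell^\theta\eta^2/(4c)$ to both bounds, and average them with Lemma 5.4. Since $\|\mathbf g\|\le\|\mathbf g_{\rm small}\|+\|\mathbf g_{\rm medium}\|+\|\mathbf g_{\rm large}\|$, the lemma follows. $\square$

### 5.3 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Consider a round that starts at $\mathbf x=(1+\lambda)\mathbf y$, and let $\mathbf g=\nabla f(\mathbf y)$. By convexity,
$$\langle\mathbf g,\mathbf y\rangle\ge f(\mathbf y)-f^\star-R\|\mathbf g\|,\qquad\langle\mathbf g,\mathbf y\rangle\ge f(\mathbf y)-f(\mathbf 0)\ge f(\mathbf y)-f^\star-R^2/2.$$
Convexity also gives $f(\mathbf x)\ge f(\mathbf y)+\lambda\langle\mathbf g,\mathbf y\rangle$. Since $\lambda R=\eta/72$, we obtain
$$f(\mathbf y)-f^\star\le\frac{f(\mathbf x)-f^\star}{1+\lambda}+\frac\eta{72}\min\{\|\mathbf g\|,R\}.\tag{5.5}$$

For the analysis, modify the method so that it stays at $\mathbf y$ whenever the event $\mathcal E$ of Lemma 5.5 fails. Let $E_n$ be the expected optimality gap of the modified method after $n$ rounds. The last term of (5.5) cancels against Lemma 5.5, so
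$$E_{n+1}\le\frac{E_n}{1+\lambda}+C_2\ell^{4+\theta}\eta^2.$$
Using $E_0\le R^2/2$ and $\eta\le R$, this yields
$$E_n\le e^{-\lambda n/2}R^2/2+73\,C_2\ell^{4+\theta}\eta R.$$
Choose
$$\eta=\frac R{1460\,C_2\ell^{4+\theta}K},\qquad n=\Big\lceil\frac{2\ln(10K)}\lambda\Big\rceil.$$
Then $E_n\le\varepsilon/10$.

Finally, take $\ell=\lceil C\ln(3dK)\rceil$ with $C$ so large that (5.1) holds and $np_0\le1/(10K)$. This is possible because $n$ and $dB$ are polynomially bounded in $d$, $K$ and $\ell$. The true and modified methods then differ with probability at most $1/(10K)$. By Markov's inequality, the last iterate $\widehat{\mathbf x}$ of the true method satisfies
$$\mathbb P\big(f(\widehat{\mathbf x})-f^\star>\varepsilon/\delta\big)\le\delta/5\qquad\text{for all }\delta\in[1/K,1].\tag{5.6}$$
Taking $\delta=1$ gives (2.2). The method makes at most $n(B+M)$ queries, which by (5.2) is the claimed bound. $\square$

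*Proof of Corollary 3.3.* Let $N=\lceil\log_2(R/r)\rceil$. Run the method $N$ times with $K=8\kappa N$. After each execution, recenter at its output and halve the radius. If the current radius $R'$ is valid, then (5.6) with $\delta=1/N$ gives a gap of at most $\mu R'^2/8$, except with probability $1/(5N)$. By strong convexity, the new distance is then at most $R'/2$. Summing the query bounds over the radii $R'\in[r,R]$ gives the result. $\square$

## 6 Intermediate results and proofs: Lower bounds

### 6.1 A family of hard costs

The costs depend only on the first $n$ coordinates, so we work in $\mathbb R^n$. Put
$$D=\frac K{11\cdot85^2}\ge1,\qquad k=\big\lceil\sqrt{n/D}\big\rceil.$$
Since $n\ge K$, we have $4\le k<n$.

Let $a$ be the function that vanishes on $(-\infty,-1/k]$ and has derivative $a'(u)=\min\{1,(1+ku)_+\}$. It is convex, and $a(u)\ge u_+$. Let $-\xi_1,\dots,-\xi_n$ be independent exponential variables with mean $D$, and define
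$$W(\mathbf x)=\min_{z\in\mathbb R}\Big\{z+\frac1k\sum_{i=1}^na(x_i+\xi_i-z)\Big\}.\tag{6.1}$$
Let $z_k(\mathbf x)$ be the $k$-th largest of the numbers $x_i+\xi_i$. We say that $\mathbf x$ *exposes* coordinate $i$ if $x_i+\xi_i\ge z_k(\mathbf x)-1/k$. A bar denotes the mean of the $n$ entries of a vector.

**Lemma 6.1.** *The function $W$ is convex, $\nabla W$ is $1$-Lipschitz, and $\|\nabla W\|\le1/\sqrt k$. Moreover:*

1. *$\nabla W(\mathbf x)$ is determined by $\mathbf x$, the coordinates it exposes, and their values $\xi_i$;*
2. *$W(\mathbf x)\ge\bar x+\bar\xi$;*
3. *$W(\mathbf x)\ge x_j+\xi_j$ whenever $\mathbf x$ does not expose $j$.*

*Proof.* The derivative in $z$ of the expression in (6.1) is nonpositive at $z_k(\mathbf x)$, and it equals $1$ for large $z$. So there is a minimizer $z\ge z_k(\mathbf x)$.

The expression is jointly convex, so $W$ is convex. For fixed $z$, its gradient in $\mathbf x$ is $1$-Lipschitz, so $W$ inherits the quadratic upper bound (A.1) at every point. Hence $W$ is differentiable with $1$-Lipschitz gradient, and
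$$\partial_iW(\mathbf x)=a'(x_i+\xi_i-z)/k.$$
These entries lie in $[0,1/k]$ and sum to $1$, which gives the norm bound.

For $z\ge z_k(\mathbf x)$, unexposed coordinates contribute nothing to (6.1). This proves claim 1. Claim 2 follows from $a(u)\ge u_+\ge(k/n)u$. Claim 3 follows from $W(\mathbf x)\ge z\ge z_k(\mathbf x)$. $\square$

Choose $j$ uniformly from $\{1,\dots,n\}$, independently of $\boldsymbol\xi$. Let $\Phi$ vanish on $(-\infty,0]$ and have derivative $\Phi'(u)=\min\{1,u_+\}$. Define
$$U(\mathbf x)=2W(\mathbf x)-x_j-\bar x+42D,\qquad F=\Phi\circ U.$$

**Lemma 6.2.** *The function $F$ is convex, $\nabla F$ is $11$-Lipschitz, and $\min F=F(85D\,\mathbf e_j)=0$. If $\xi_j+\bar\xi\ge-40D$ and $\mathbf x$ does not expose $j$, then*
$$F(\mathbf x)>D,\qquad\nabla F(\mathbf x)=2\nabla W(\mathbf x)-\mathbf 1/n-\mathbf e_j,\qquad\partial_jW(\mathbf x)=0.$$

*Proof.* The function $U$ is convex, and $\Phi$ is convex and nondecreasing, so $F$ is convex. We have $\|\nabla U\|\le3$, and $\nabla U$ is $2$-Lipschitz. Hence $\nabla F=\Phi'(U)\nabla U$ is Lipschitz with constant $9+2$.

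Take $z=1/k$ in (6.1). Since all $\xi_i\le0$, we get $W(85D\mathbf e_j)\le(1+85D)/k$. As $k\ge4$ and $D\ge1$,
$$U(85D\mathbf e_j)\le(1+85D)/2-43D\le0.$$
So $F$, which is nonnegative, vanishes at this point.

Under the last two hypotheses, Lemma 6.1 gives $U(\mathbf x)\ge\xi_j+\bar\xi+42D\ge2D$. Therefore $\Phi'(U(\mathbf x))=1$ and $F(\mathbf x)\ge2D-1/2>D$. Finally, $\partial_jW(\mathbf x)=0$ because $j$ is not exposed. $\square$

**Lemma 6.3 (Few coordinates are exposed).** *A player chooses $N$ points adaptively, using randomness independent of $\boldsymbol\xi$. After each choice, the player is told the exposed coordinates and their values $\xi_i$. The expected number of coordinates that are ever exposed is at most $3N\sqrt{n/D}$.*

*Proof.* We generate the answer at $\mathbf x$ by lowering a level from $+\infty$, and revealing each value $x_i+\xi_i$ when the level reaches it. Once $k$ values, old or new, have been reached, we lower the level by a further $1/k$ and stop.

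At any moment, all that is known about each unrevealed $\xi_i$ is an upper bound $u_i\le0$. By the memoryless property, the corresponding variables $u_i-\xi_i$ are conditionally independent and exponential with mean $D$.

Almost surely, at most $k$ new coordinates are revealed by the time the level reaches $z_k(\mathbf x)$. During the remaining descent, each unrevealed coordinate is reached with conditional probability at most $1/(kD)$. So one point exposes, in expectation, at most
$$k+\frac n{kD}\le3\sqrt{n/D}$$
new coordinates. $\square$

### 6.2 Proof of Theorem 4.1

Set
$$f(\mathbf x)=\frac\varepsilon D\,F\Big(\frac{85D}R\,\mathbf x\Big).$$
By Lemma 6.2 and the choice of $D$, every realization of $f$ satisfies Assumption 1, with $f^\star=0$. Its gradient is $\chi=85\varepsilon/R$ times that of $F$. Below, exposure and $\nabla W$ refer to the rescaled points $85D\mathbf x/R$.

Run the algorithm against a *reference oracle*, which replaces $\nabla f$ by
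$$\chi\,(2\nabla W-\mathbf 1/n).$$
This execution is independent of $j$. By Lemma 6.1, it can be simulated by the player of Lemma 6.3. Counting the output as one more point, coordinate $j$ is exposed with probability at most
$$\frac{3(T+1)\sqrt{n/D}}n=\frac{3(T+1)}{\sqrt{nD}}.$$
By Markov's inequality, $\xi_j+\bar\xi<-40D$ has probability at most $1/20$. The probability that $\nu_j^t\ge\varepsilon/(Rn)-m$ at some query is at most $T\pi_n$.

Suppose that none of these three events occurs. Couple the true and reference executions by using the same noise and the same internal randomness. By Lemma 6.2, at each reference query the two gradients differ only in coordinate $j$, where they equal $-\chi/n$ and $-\chi/n-\chi$. After the noise is added, both values are below $-m$, so $\Psi$ gives the same answer. By induction, the two executions coincide. Their common output does not expose $j$, so $f(\widehat{\mathbf x})>\varepsilon$ by Lemma 6.2.

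Averaging (2.2) over the random cost, we conclude that
$$\frac23\le\frac{3(T+1)}{\sqrt{nD}}+\frac1{20}+T\pi_n.$$
Since $D$ is a constant multiple of $K$, the theorem follows. $\square$

### 6.3 Proofs of Theorems 4.2 and 3.1

*Proof of Theorem 4.2.* Consider the costs $f_{\mathbf w}(\mathbf x)=\frac L2\|\mathbf x-\mathbf w\|^2$ with $\mathbf w\in\{\pm R/\sqrt d\}^d$. No point is $\varepsilon$-optimal for both $\mathbf w$ and $-\mathbf w$, so $T^\star\ge1$. We may therefore assume $d\ge4S^2$.

Flipping one entry of $\mathbf w$ shifts one partial derivative by $h=2LR/\sqrt d\le\sigma$. We claim that this changes the law of one answer by at most $Ch^2/\sigma^2$ in Kullback–Leibler divergence. For Gaussian noise, this follows from data processing. For power-law noise, let $u$ be the original partial derivative, and let $\varphi,\varphi'$ be the two probabilities of a positive answer. Assumption 2 gives
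$$|\varphi-\varphi'|\le C\,\frac h\sigma\,(1+|u|/\sigma)^{-1-\alpha},\qquad\varphi(1-\varphi)\ge c\,(1+|u|/\sigma)^{-\alpha}.$$
The divergence is at most $(\varphi-\varphi')^2/(\varphi(1-\varphi))$, which proves the claim.

By the chain rule, the transcripts for neighboring $\mathbf w$ have divergence at most $CTS^2/d$. If this is at most $1/8$, then Fact A.2 shows that, for uniformly random $\mathbf w$, the signs of $\widehat{\mathbf x}$ and $\mathbf w$ differ in at least $3d/8$ coordinates in expectation. On the other hand, an $\varepsilon$-optimal point has at most $2d/K$ such coordinates. So (2.2) bounds the expectation by $d/3+2d/K<3d/8$, a contradiction. Hence $T\ge cd/S^2$. $\square$

*Proof of Theorem 3.1.* Here constants may also depend on $K$. The upper bound is Theorem 3.2, and Theorem 4.2 supplies the terms $1$ and $d/S^2$ of the lower bound. For the remaining term, apply Theorem 4.1 with $m=0$.

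If $\sigma=0$, take $n=d$, so that $\pi_n=0$. For power-law noise, take $n=\min\{d,\lfloor S^{2\beta}\rfloor\}$. By (3.2) and the identity $\alpha(1-2\beta)=\beta$,
$$1/\pi_n\ge c\,(S/n)^\alpha\ge c\,S^\beta.$$
For Gaussian noise, take
$$n=\min\Big\{d,\ \Big\lfloor\frac S{K\sqrt{2\ln(3d)}}\Big\rfloor\Big\},$$
so that $\pi_n\le1/(3d)$.

In each case, Theorem 4.1 gives the required bound when $n\ge K$. When $n<K$, that bound already follows from $T^\star\ge1$. $\square$

## 7 Conclusion

For smooth convex costs and fixed relative accuracy, we determined the oracle complexity of optimization from noisy gradient signs, up to logarithmic factors, under i.i.d. symmetric power-law or Gaussian noise of known law. Without noise, the sign nonlinearity costs a factor $\sqrt d$. Noise of intermediate size lowers this cost polynomially, and heavier tails lower it more, because rare sign errors reveal the magnitudes that the sign discards.

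Several questions remain. The dependence on the accuracy is not tight, and even without noise (4.1) leaves a gap of $\sqrt K$. The hard costs in Theorem 4.1 are not strongly convex, so we do not claim that Corollary 3.3 is optimal. Our method also uses the noise law and carries large logarithmic factors, and we have not tested it numerically.

## Appendix

### A. Standard facts

**Fact A.1** [20, Theorem 2.1.5]. For a differentiable convex function $f$, the gradient is $1$-Lipschitz if and only if, for all $\mathbf x$ and $\mathbf y$,
$$f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac12\|\mathbf y-\mathbf x\|^2.\tag{A.1}$$
In that case we also have
$$f(\mathbf y)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac12\|\nabla f(\mathbf y)-\nabla f(\mathbf x)\|^2.\tag{A.2}$$

**Fact A.2** (Assouad's lemma with Pinsker's inequality [21, Chapter 2]). Consider probability laws indexed by $\{-1,1\}^d$. Suppose that any two laws whose indices differ in one entry have Kullback–Leibler divergence at most $\delta$. For a uniformly random index, every estimator gets at least $\frac d2\big(1-\sqrt{\delta/2}\big)$ entries wrong in expectation.
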